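# Graph-structured generalized linear models: optimal estimation without knowing the exponential family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Xu and Gao bounded the estimation error in doubly sparse generalized linear models with a predictor graph. Their theorem needs a known exponential family with bounded variance and a support closed under taking neighbors, and its constant depends on the signal strength. We give a polynomial-time estimator that works for every graph and is never told the family. For Gaussian predictors, we bound its error in direction by a Hellinger modulus, with constants that depend only on the condition number of the design. For every family with finite Fisher information, it attains, after a burn-in, the minimax rate of a statistician who knows the family. For logistic regression it does so at all signal strengths above one, with no burn-in and no extra logarithmic factor. We also find the exact order of an error floor caused by not knowing the family. A companion result covers sub-Gaussian predictors.

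**MSC2020 subject classifications:** Primary 62J12; secondary 62C20, 62J07.

**Keywords and phrases:** Predictor graph, double sparsity, unknown link, Hellinger distance, minimax rate.

## 1. Introduction

We study a high-dimensional generalized linear model (GLM) whose predictors are the nodes of a graph. Yu and Liu [29] proposed decomposing the coefficient vector $\beta^0$ over the neighborhoods of this graph. The idea was carried to GLMs in [30] and combined with sparsity inside neighborhoods in [26, 14]. For doubly sparse GLMs, Li, Xu and Gao [20, Theorem 4.1] obtained an $\ell_2$ error bound of order
$$
\kappa_l^{-1}\,\mathcal K\sqrt{d_{\max}\log p/n}. \tag{1.1}
$$
Here $\mathcal K$ bounds the number of active neighborhoods, $d_{\max}$ is the largest neighborhood size, and $\kappa_l$ is a curvature constant depending on the family and on $\|\beta^0\|_2$. The cumulant function $b$ must be known and $b''$ bounded, which excludes Poisson regression. Every neighbor of an active predictor must also be active, and relaxing this is left open in [20].

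For linear regression with disjoint groups, the minimax rate under double sparsity is known [6, 21]. For overlapping groups, the algorithm of [17] loses a factor logarithmic in the target accuracy. The polynomial-time results of [2] restrict the overlaps.

Sharp dependence on the signal strength has mostly been studied for one known family without sparsity. See [16, 7, 9] for logistic regression and [19] for Poisson regression. Baraud and Chen [3] obtain Hellinger bounds whose constants are free of the family. Their estimator uses the family, loses a logarithm, and has no polynomial-time guarantee.

When the family is unknown, asymptotically efficient estimators exist in fixed dimension under smoothness conditions [10]. In high dimension, least squares [25] and pairwise likelihood [24] give the right order in $n$, but their bounds do not have the optimal dependence on the family or the signal. The closest result is due to Matsumoto and Mazumdar [22]. Their link-free algorithm handles binary responses, identity covariance and links satisfying a shape condition. It is optimal for sparse logistic regression up to logarithmic factors.

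In this paper a single estimator is analyzed for all canonical families. Let $H$ be the entropy term (2.2). Under the hypotheses of [20], it is at most of order $\mathcal K(d_{\max}+\log p)$. For Gaussian predictors and $n\le p$, the leading term of our bound on the error in $\beta^0$ is
$$
C\sqrt{\frac{H}{n\,\mathbb E\,b''(X^{\mathrm T}\beta^0)}},
$$
where $C$ depends only on the condition number of the design. A matching lower bound holds for every graph and family, even when the family is known. Our main theorem, which concerns the direction of $\beta^0$, holds at every sample size and signal strength. For ordinary sparse logistic regression, it removes the logarithmic factors of [22].

Several ingredients are borrowed. Conditioning on a pair of responses to eliminate $b$ goes back to [18]. Discordant pairs underlie Han's estimator [12], and differences between sorted neighbors appear in [28, 8]. Shrinking a search radius geometrically is familiar from [1]. Approximate projections by greedy search and linear programming follow [15, 2]. Reuse of data through short descriptions is discussed in [11]. The main new step is Lemma A.2, which shows that discordant *adjacent* pairs carry a universal fraction of the Hellinger information in every canonical family.

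Section 2 introduces the model and the basic statistic, and Section 3 gives the algorithms. Section 4 states the results and Section 5 discusses their limits. All proofs are in the Appendix.

**Notation.** Let $\Sigma=\mathrm{Cov}(X)$ and $\langle u,v\rangle_\Sigma=u^{\mathrm T}\Sigma v$. The associated norm and angle are $\|\cdot\|_\Sigma$ and $\angle(\cdot,\cdot)$. To normalize a vector is to divide it by its Euclidean norm. The vector $v_S$ equals $v$ on $S$ and zero elsewhere. The standard normal distribution function is $\Phi$. Positive constants $c,C$ may change between occurrences and depend at most on $\kappa$ in Assumption 2. Other dependence is marked by a prime.

## 2. Methodology

Let $(X_i,y_i)$, $i\le n$, be i.i.d. Given $X_i\in\mathbb R^p$, the response has density
$$
f_\theta(y)=\exp\{y\theta-b(\theta)\},\qquad \theta=X_i^{\mathrm T}\beta^0, \tag{2.1}
$$
with respect to a measure $\nu$ on $\mathbb R$. We assume only that $b$ is finite on $\mathbb R$ and that $\nu$ is not concentrated at one point. Both $\nu$ and $b$ are unknown, so an intercept is allowed implicitly. The signal strength is $B=\|\beta^0\|_\Sigma$. For $\beta^0\neq0$, the direction is $u^0=\beta^0/\|\beta^0\|_2$.

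Let $G$ be any graph on $\{1,\dots,p\}$, and let $\mathcal N_j$ consist of $j$ and its neighbors. Let $\mathcal S$ be the family of sets of size at most $s$ that are covered by $K$ neighborhoods. Let $\Theta$ be the set of vectors with support in $\mathcal S$. Write $d_K$ for the largest size of a union of $K$ neighborhoods. Without loss of generality $1\le K\le s\le d_K$. Put
$$
H=K\log(ep/K)+s\log(ed_K/s). \tag{2.2}
$$
Then $|\mathcal S|\le e^H$ and $s\le H\le K\log(ep/K)+Kd_{\max}$. The coefficient vector in [20] belongs to such a class with $K\le\mathcal K$. An edgeless graph gives ordinary sparsity.

Given a trial direction $v$, sort the sample so that $X_{(1)}^{\mathrm T}v\le\dots\le X_{(n)}^{\mathrm T}v$, keeping the original order in ties. The descents of the response are $\delta_i=(y_{(i)}-y_{(i+1)})_+$. Let $A$ be either the odd or the even integers in $\{1,\dots,n-1\}$, and let $\tau$ be a positive value among $\delta_i$, $i\in A$. The corresponding *candidate* is
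$$
g=\sum_{i\in A}\omega_i\,(X_{(i)}-X_{(i+1)}),\qquad
\omega_i=\frac{\delta_i\wedge\tau}{\{\sum_{j\in A}(\delta_j\wedge\tau)^2\}^{1/2}}. \tag{2.3}
$$
There are fewer than $n$ candidates. Neighbors in the sorted sample nearly agree along $v$, so their descents reflect the part of $\beta^0$ that $v$ misses.

## 3. Computation

We use two approximate projections onto $\Theta$. Put $\|g\|_*=\max_{S\in\mathcal S}\|g_S\|_2$.

**Head step.** The sum of the $s$ largest $g_k^2$ over $k\in\bigcup_{j\in J}\mathcal N_j$ is monotone and submodular in $J$, being an integral of truncated coverage functions. Greedy selection of $K$ nodes therefore finds $S\in\mathcal S$ with $\|g_S\|_2^2\ge(1-1/e)\|g\|_*^2$ [23]. For $g\ne0$, round the entries of $g_S/\|g_S\|_2$ toward zero to multiples of $1/\lceil4\sqrt s\rceil$, and call the result $\mathrm{Head}(g)$. The rounding error has norm at most $1/4$, so
$$
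g^{\mathrm T}\mathrm{Head}(g)\ge\|g\|_*/2. \tag{3.1}
$$
Among the nonzero candidates at $v$, choose one maximizing the left side of (3.1), and put $u(v)=\mathrm{Head}(g)$. If there is none, let $u(v)$ be the first coordinate vector.

**Tail step.** Let $\mathcal P$ be the polytope of $a\in[0,1]^p$ such that $\sum_ka_k\le s$ and
$$
a_k\le\sum_{j\in\mathcal N_k}z_j\ \text{ for all }k,\quad\text{for some }z\ge0\text{ with }\sum_jz_j=K.
$$
It contains the indicator of every $S\in\mathcal S$. Given $v$, maximize $\sum_ka_kv_k^2$ over $\mathcal P$ and put $\Pi(v)=v_{\{k:a_k\ge1/2\}}$.

**Algorithm 1.** The inputs are $G,K,s$, a step size $\eta\in(0,1/2)$ and an integer $T$.

1. Let $w_0$ be the normalization of $u(0)$.
2. For $k=0,\dots,\lceil2\log_2n\rceil-1$, put $\rho_k=2^{1-k}$ and do the following.
   - (a) Set $v_0=w_k$. For $t=0,\dots,T-1$, let $v_{t+1}$ be the normalization of $v_t+\eta\rho_k(t+9)^{-1/2}u(v_t)$.
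   - (b) Round the entries of $\Pi(v_T)$ toward zero to multiples of $\eta\rho_k/\sqrt{2s}$. Normalize to obtain $w_{k+1}$.
   - (c) If the rounded vector is zero or $\|w_{k+1}-w_k\|_2>2\rho_k$, stop and return $\widehat u=w_k$.
3. Return the last iterate as $\widehat u$.

The algorithm uses $O(T\log n)$ sorts, $O(Tn\log n)$ greedy searches and $O(\log n)$ linear programs.

**Estimating the length.** Take a second, independent sample of size $n$, and put $\tilde X_i=X_{2i-1}-X_{2i}$ and $\tilde y_i=y_{2i-1}-y_{2i}$. We use a weighted form of the pairwise likelihood [18, 24],
$$
\mathcal Q_n(\beta)=\frac1{\lfloor n/2\rfloor}\sum_{i\le n/2}\frac{\log\{1+\exp(-\tilde y_i\tilde X_i^{\mathrm T}\beta)\}}{1+\tilde y_i^2}.
$$
Let $\widehat\beta$ minimize $\mathcal Q_n$ on the line $\mathbb R\widehat u$, with $\widehat\beta=0$ if no minimizer exists.

**Algorithm 2 (for sub-Gaussian predictors).** With $0/0=0$, define the symmetric convex body
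$$
\mathcal B=\Big\{u:\sum_ku_k^2/a_k\le1\text{ for some }a\in\mathcal P\Big\}.
$$
Given any $\rho\ge\|\beta^0\|_2$, start from $\mathcal D_0=\rho\mathcal B$ and iterate
$$
\beta^{(k)}\in\arg\min_{\mathcal D_k}\mathcal Q_n,\qquad
\mathcal D_{k+1}=\mathcal D_k\cap\{\Pi(\beta^{(k)})+2^{-k-1}\rho\,\mathcal B\}.
$$
Stop when $\mathcal D_{k+1}$ is empty or $2^{-k}\rho\le1/n$, and return $\check\beta=\beta^{(k)}$.

## 4. Theoretical properties

**Assumption 1.** $\beta^0\in\Theta$.

**Assumption 2.** $X_i\sim N(0,\Sigma)$, where $\Sigma$ is unknown and has condition number at most $\kappa$. Also $B>0$.

The squared Hellinger distance within the family is
$$
h^2(\theta,\theta')=1-\int\sqrt{f_\theta f_{\theta'}}\,d\nu
=1-\exp\Big\{b\Big(\frac{\theta+\theta'}2\Big)-\frac{b(\theta)+b(\theta')}2\Big\}. \tag{4.1}
$$
Let $U,V,V'$ be independent standard normal variables. For $0<\gamma\le\pi/2$, put
$$
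Z=U\cos\gamma+V\sin\gamma,\qquad Z'=U\cos\gamma+V'\sin\gamma,\qquad q_\gamma(u)=\Phi(|u|+\gamma)-\Phi(|u|),
$$
and define
$$
\Psi_n(\gamma)=n\,\mathbb E\big[h^2(BZ,BZ')\min\{1,nq_\gamma(U)\}\big]. \tag{4.2}
$$

**Remark 4.1.** Without the weight $\min\{1,nq_\gamma(U)\}$, the expectation is the squared Hellinger distance between two laws of $(X,y)$ whose coefficient vectors have length $B$ and an angle of order $\gamma$. The weight discounts observations that are unlikely to have a neighbor within distance $\gamma$.

**Theorem 4.1.** *There are $\eta,T,C_0,C$, depending only on $\kappa$, with the following property. Let Assumptions 1–2 hold, let $x\ge H+\log n$, and suppose $\gamma_*\in(0,\pi/2]$ satisfies*
$$
\Psi_n(\gamma)\ge C_0x\qquad\text{for all }\gamma\in[\gamma_*,\pi/2].
$$
*Then, with probability at least $1-e^{-x}$,*
$$
\|\widehat u-u^0\|_2\le C\gamma_*.
$$

The algorithm uses none of $b$, $B$, $\Sigma$, $x$ or $\gamma_*$. To make the bound explicit, let $I=B^2\,\mathbb E\,b''(BU)$. This is the Fisher information for a rotation of $\beta^0$.

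**Corollary 4.1.** *Let Assumptions 1–2 hold and $x\ge H+\log n$. In each case below, $\|\widehat u-u^0\|_2\le C\varepsilon$ with probability at least $1-e^{-x}$.*

1. *For any family with $n\,\mathbb E\,h^2(BZ,BZ')\ge Cx$ for all $\gamma\in[\gamma_0,\pi/2]$, take $\varepsilon=\gamma_0+1/x$.*
2. *For any family with $I<\infty$, and $n\ge C'x$ where $C'=C'(b,B,\kappa)$, take $\varepsilon=\sqrt{x/(nI)}$.*
3. *For any family, any $n$ and any $B\ge1$, put $\underline b=1\wedge\min_{|\theta|\le2}b''(\theta)$ and take*
$$
\varepsilon=\sqrt{\frac{x}{\underline b\,nB}}+\frac{x}{\underline b\,n}.
$$
4. *For $b(\theta)=e^\theta$, $B\ge1$ and $n\ge Cxe^{2B^2}$, take $\varepsilon=B^{-1}e^{-B^2/4}\sqrt{x/n}$.*
5. *If $b''\ge1$ everywhere and $n\ge Cx$, take*
$$
\varepsilon=\frac1B\sqrt{\frac xn}+\Big(\frac{x}{n^2B^2}\Big)^{1/3}+\frac{x}{n^2}.
$$

The next corollary is the direct counterpart of (1.1).

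**Corollary 4.2.** *Let Assumptions 1–2 hold with $I<\infty$. There is $C'=C'(b,B,\kappa)$ such that, if $x\ge H+\log n$, $n\ge C'x$ and $1\le x_0\le x$, then with probability at least $1-3e^{-x_0}$,*
$$
\|\widehat\beta-\beta^0\|_\Sigma\le C\sqrt{\frac{x}{n\,\mathbb E\,b''(X^{\mathrm T}\beta^0)}}+C'\sqrt{\frac{x_0}n}.
$$

Only the first term grows with the dimension. We turn to optimality.

**Theorem 4.2.** *Let $X_i\sim N(0,\mathrm{Id})$, let $G$ be any graph, and let $2\le K\le s\le d_K$, with $H$ above an absolute constant. Fix $B>0$. For any estimator of $u^0$, each bound below holds with probability at least $1/2$ for some $\beta^0\in\Theta$ of length $B$.*

1. *For any known family with $I<\infty$, the error is at least $c\min\{1,\sqrt{H/(nI)}\}$.*
2. *For logistic regression, the error is at least $c\min\{1,\sqrt{H/(nB)}+H/n\}$.*
3. *If the estimator does not depend on the family, then for some family with $b''\ge1$ the error is at least $c\min\{1,H/n^2\}$.*

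**Remark 4.2.** Suppose $\log n=O(H)$, as holds when $n\le p$, and take $x\asymp H$. Then parts 2 and 4 of Corollary 4.1 and the first term of Corollary 4.2 are minimax optimal, even against estimators that know the family. Part 3 is optimal for logistic regression for all $n$ and all $B\ge1$.

**Remark 4.3.** Under the same condition, for $B\ge n^2$ and $n\ge CH$, the minimax rate over unknown families with $b''\ge1$ is exactly $H/n^2$. In particular, the weight in (4.2) cannot be deleted. Without it, Theorem 4.1 would give the rate $B^{-1}\sqrt{H/n}$ on this class, contradicting part 3 of Theorem 4.2 for large $B$.

Our last result uses more standard arguments and covers the whole design class of [20].

**Theorem 4.3.** *Let Assumption 1 hold. Suppose $\|X_i^{\mathrm T}u\|_{\psi_2}\le\sigma_x\|u\|_2$ for all $u$, and $\Lambda_{\min}(\Sigma)\ge\eta_l>0$. There is $C'=C'(b,\|\beta^0\|_2,\sigma_x,\eta_l)$ such that, for $x\ge H$ and $n\ge C'x$,*
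$$
\|\check\beta-\beta^0\|_2\le C'\sqrt{x/n}
$$
*with probability at least $1-2e^{-x}$.*

In squared error, this replaces the factor $\mathcal K^2d_{\max}\log p$ from (1.1) by $H$. It needs no condition on the neighbors of active nodes, no bound on $b''$, and no knowledge of $b$.

## 5. Discussion

The results concern new estimators. We make no claim about the penalized estimator of [20] or about selection consistency. Constants free of the family and the signal are proved only for Gaussian predictors. Noncanonical links such as the probit, which [22] covers, are outside our model.

Both algorithms need upper bounds $K$ and $s$, and Algorithm 1 needs a bound on $\kappa$. Our choice of $T$ is exponential in a power of $\kappa$. We have not optimized constants or run numerical experiments. We do not know the optimal middle term in part 5 of Corollary 4.1.

## Appendix A: Proofs of main theorems

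We begin with three lemmas. Let $\mathcal F$ be the family of sets $S$ with $\mathbf 1_S\le2a$ for some $a\in\mathcal P$. It is closed under subsets, contains $\mathcal S$ and the support of every $\Pi(v)$, and its members have at most $2s$ elements.

**Lemma A.1.**

(i) *For $a\in\mathcal P$, $\sum_ka_kg_k^2\le4\|g\|_*^2$. Hence $\|g_S\|_2^2\le8\|g\|_*^2$ for $S\in\mathcal F$.*

(ii) *$\log|\mathcal F|\le32H$.*

(iii) *For $\beta\in\Theta$, $\|\Pi(v)-\beta\|_2\le(1+\sqrt2)\|v-\beta\|_2$.*

*Proof.* (i) Let $z$ certify that $a\in\mathcal P$, and put $\zeta_k=1\wedge\sum_{j\in\mathcal N_k}z_j$. Draw $K$ nodes independently from $z/K$. Their neighborhoods cover $k$ with probability between $\zeta_k/2$ and $\zeta_k$. Let $a'_k=a_k/\zeta_k$ if $k$ is covered, and $a'_k=0$ otherwise. Then $a_k'\le1$. Separating the $s$ largest covered values of $g_k^2$ from the others gives
$$
\sum_ka'_kg_k^2\le(1+\|a'\|_1/s)\|g\|_*^2.
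$$
Take expectations and use $\mathbb E\|a'\|_1\le s$.

(ii) We use the perturbation bound of [13]. For independent standard logistic variables $\ell_k$ and any nonempty set family,
$$
\log|\mathcal F|\le\mathbb E\max_{S\in\mathcal F}\sum_{k\in S}\ell_k.
$$
This follows by induction on $p$: split the family according to whether $p\in S$, apply Jensen's inequality, and use $\mathbb E\max(t,t'+\ell_p)=\log(e^t+e^{t'})$. By (i), the right side is at most $8\,\mathbb E\max_{S\in\mathcal S}\sum_{k\in S}(\ell_k)_+$. Since $\mathbb Ee^{(\ell_k)_+/2}\le2$, this is at most $16(H+s)\le32H$.

(iii) Let $S=\mathrm{supp}(\beta)$ and let $a$ define $\Pi(v)$. Because $\mathbf 1_S\in\mathcal P$,
$$
\|v-\Pi(v)\|_2^2\le2\sum_k(1-a_k)v_k^2\le2\|v_{S^c}\|_2^2\le2\|v-\beta\|_2^2.\qquad\square
$$

For the next lemma fix $r>0$. Let $P_m$ be the law of $(V,y)$, where $V\sim N(0,1)$ and $y\mid V\sim f_{m+rV}$. Let $\mathrm{med}_m$ be the smallest median of $y$ under $P_m$, and put
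$$
G_\pm(m)=\mathbb E_{P_m}\min\{1,r^2(y-\mathrm{med}_m)_\pm^2\}.
$$

**Lemma A.2.** *Let $m\le m'$, and let $(V,y)\sim P_m$ and $(V',y')\sim P_{m'}$ be independent. Put $\phi=\min\{1,r(y-y')_+\}$ and $M=\mathbb E[V-V'\mid y,y']$.*

(i) *Given $y$, the variable $V-\mathbb E[V\mid y]$ is sub-Gaussian with variance proxy $1$. The map $y\mapsto\mathbb E[V\mid y]$ is $r$-Lipschitz.*

(ii) *$M\ge0$ on $\{y>y'\}$, and $\mathbb E[\phi\,(1\wedge M)]\ge\mathbb E\phi^2/30$.*

(iii) *If $m'-m\le r$, then $\mathbb E\phi^2\ge\max\{G_+(m),G_-(m')\}/10$.*

(iv) *$G_+(m)+G_-(m)\ge\mathbb E\,h^2(m+rV,m+rV')/12$.*

*Proof.* (i) The conditional density of $V$ is proportional to $\exp\{-v^2/2+rvy-b(m+rv)\}$. By the Brascamp–Lieb inequality [5], a density $e^{-W}$ with $W''\ge1$ has variance at most $1$. This applies for every real $y$, and hence to every exponential tilt. Both claims follow.

(ii) Let $R=V-V'$, and let $\chi(R)$ be $R$ clipped to $[-1,1]$. For $y>y'$ and $v>v'$, the log ratio of the conditional densities of $(V,V')$ at $(v,v')$ and at $(v',v)$ is
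$$
r(v-v')(y-y')+\{b(m'+rv)-b(m'+rv')\}-\{b(m+rv)-b(m+rv')\}.
$$
It is nonnegative by convexity. Thus every odd function of $R$ that is nonnegative on $(0,\infty)$ has nonnegative conditional mean. Applying this to $R$ and $R-\chi(R)$ shows that, on $\{y>y'\}$,
$$
M\ge0,\qquad 1\wedge M\ge\mathbb E[\chi(R)\mid y,y'].
$$
It remains to prove $\mathbb E[\phi\chi(R)]\ge\mathbb E\phi^2/30$.

Condition on $V+V'$, which is independent of $R\sim N(0,2)$. Given $R=t$, the pair $(y,y')$ follows an exponential family in $t$ with sufficient statistic $r(y-y')/2$. Let $F_j(t)=\mathbb E[\phi^j\mid R=t]$. The variables $\phi$, $\phi^2$, $2\phi-\phi^2$ and $r(y-y')-\phi$ are nondecreasing functions of this statistic. Therefore $F_1$, $F_2$ and $2F_1-F_2$ are nondecreasing, and
$$
F_1'(t)=\tfrac12\mathrm{Cov}_t\{\phi,r(y-y')\}\ge\tfrac12\mathrm{Var}_t(\phi).
$$
For $t\le0$, $y$ is stochastically smaller than $y'$. Then $P_t(\phi>0)\le1/2$, so $\mathrm{Var}_t(\phi)\ge F_2(t)/2$. It follows that
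$$
a_1:=F_1(0)-F_1(-1)\ge F_2(-1)/4.
$$
Put $a_2=\mathbb E\{F_1(R)-F_1(0)\}_+$. The monotonicity properties give
$$
\mathbb EF_2(R)\le F_2(-1)+2\,\mathbb E\{F_1(R)-F_1(-1)\}_+\le6a_1+2a_2.
$$
On the other hand, $\mathbb E\chi(R)=0$ and $P(R\ge1)=P(R\le-1)>1/5$. Hence
$$
\mathbb E[F_1(R)\chi(R)]=\mathbb E[\{F_1(R)-F_1(0)\}\chi(R)]\ge(a_1+a_2)/5.
$$
Here the event $R\le-1$ supplies $a_1/5$. Chebyshev's association inequality for $\{F_1(R)-F_1(0)\}_+$ and $\chi(R)_+$ supplies $a_2/5$. Average over $V+V'$ to finish.

(iii) Changing $m$ to $m'$ amounts to shifting $V$ by at most $1$. The laws of $y$ and $y'$ are therefore within $2\Phi(1/2)-1<2/5$ in total variation. So $P(y'\le\mathrm{med}_m)\ge1/10$. On that event $\phi\ge\min\{1,r(y-\mathrm{med}_m)_+\}$, and independence gives the first bound. The event $y\ge\mathrm{med}_{m'}$ gives the second.

(iv) Take $m'=m$. For independent $y\sim f_\theta$ and $y'\sim f_{\theta'}$, let $w=(y-y')(\theta-\theta')$. Exchanging $y$ and $y'$ multiplies their joint density by $e^{-w}$. Symmetrization gives $(1-h^2)^2=\mathbb E\,\mathrm{sech}(w/2)$, and so $h^2(\theta,\theta')\le\mathbb E\min(1,w^2)$.

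By (i), $\mathbb E[R^2\mid y,y']\le2+r^2(y-y')^2$. Consequently
$$
\mathbb E\,h^2(m+rV,m+rV')\le\mathbb E\min\{1,r^2(y-y')^2R^2\}\le3\,\mathbb E\min\{1,r^2(y-y')^2\}.
$$
The last expectation is at most $4\{G_+(m)+G_-(m)\}$. $\square$

Algorithm 1 is unchanged when all predictors are multiplied by a positive constant. We therefore assume $\mathrm{Id}\preceq\Sigma\preceq\kappa\,\mathrm{Id}$ in Lemma A.3 and Section A.1. For $v\neq0$ with $\alpha=\angle(v,\beta^0)\in(0,\pi/2]$, write
$$
\beta^0=B(\bar v\cos\alpha+\mathbf e\sin\alpha),\qquad\bar v=v/\|v\|_\Sigma,
$$
where $\mathbf e$ is a $\Sigma$-unit vector that is $\Sigma$-orthogonal to $v$. For $v=0$, put $\alpha=\pi/2$, $\bar v=0$ and $\mathbf e=\beta^0/B$.

**Lemma A.3.** *Fix such a nonrandom $v$, and let $\sigma=\|\Sigma\mathbf e\|_*$. If $x\ge H+\log n$ and $\sigma^2\Psi_n(\alpha)\ge C_1x$, with $C_1$ sufficiently large in terms of $\kappa$, then*
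$$
\langle u(v),\mathbf e\rangle_\Sigma\ge\sigma/3
$$
*with probability at least $1-e^{-x}$.*

*Proof.* Write $X_i=U_i\Sigma\bar v+V_i\Sigma\mathbf e+W_i$, with $U_i=X_i^{\mathrm T}\bar v$ and $V_i=X_i^{\mathrm T}\mathbf e$. The Gaussian vectors $W_i$ are independent of $(U,V,y)$ and have covariance at most $\Sigma$. If $v=0$, let the $U_i$ instead be auxiliary independent normal variables and sort by them. This does not change the law of $u(0)$.

Given $U$, the pairs $(V_{(i)},y_{(i)})$ are independent with laws $P_{m_i}$, where $m_i=BU_{(i)}\cos\alpha$ and $r=B\sin\alpha$. Let $\phi_i$ and $M_i$ be the quantities of Lemma A.2 for positions $i$ and $i+1$.

*Step 1: every candidate is close to a nonnegative multiple of $\Sigma\mathbf e$.* For a candidate $g$, put $\mu=\sum_{i\in A}\omega_iM_i$. Lemma A.2(ii) gives $\mu\ge0$. The pairs indexed by $A$ are disjoint, and the weights depend only on $(U,y)$. The vector $g-\mu\Sigma\mathbf e$ has three parts.

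- The coefficient of $\Sigma\bar v$ is at most $2\max_i|U_i|$ in absolute value.
- Given $(U,y)$, the coefficient of $\Sigma\mathbf e$ is centered and sub-Gaussian with variance proxy $2$, by Lemma A.2(i).
- Given $(U,V,y)$, the remaining part is centered Gaussian with covariance at most $2\kappa\,\mathrm{Id}$.

Use Gaussian concentration and a union bound over $\mathcal S$ and the candidates. With probability at least $1-e^{-x}/2$, all candidates satisfy
$$
\|g-\mu\Sigma\mathbf e\|_*\le N:=C\sqrt x. \tag{A.1}
$$

*Step 2: enough observations have close neighbors.* Abbreviate $\Psi=\Psi_n(\alpha)$ and $\Gamma_\pm(u)=G_\pm(Bu\cos\alpha)$. By Lemma A.2(iv), one of the two signs satisfies
$$
n\,\mathbb E[\Gamma_\pm(U_1)\min\{1,nq_\alpha(U_1)\}]\ge\Psi/24.
$$
Suppose it is the plus sign. For the minus sign, use left neighbors in what follows.

Let $J(u)$ be the open interval with left endpoint $u$ and Gaussian mass $\min\{1/n,q_\alpha(u)\}$. It is contained in $(u,u+\alpha]$. Define
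$$
F=n\int\Gamma_+(u)\,\mathbf 1\{U_j\in J(u)\text{ for some }j>n/2\}\,d\Phi(u).
$$
Then $\mathbb EF\ge\Psi/72$. Deleting one $U_j$ decreases $F$ by an amount in $[0,1]$, and these decreases sum to at most $F$. For such self-bounding functions, $P(F\le\mathbb EF/2)\le e^{-\mathbb EF/8}$ [4, Theorem 6.12].

Now condition on the $U_j$ with $j>n/2$, and apply Chernoff's inequality to those with $i\le n/2$. With probability at least $1-2e^{-c\Psi}$,
$$
\sum_i\Gamma_+(U_i)\,\mathbf 1\{U_j\in J(U_i)\text{ for some }j\}\ge c\Psi.
$$
If $U_{(i+1)}-U_{(i)}\le\alpha$, then $m_{i+1}-m_i\le B\alpha\cos\alpha\le r$. By Lemma A.2(iii), one parity class $A$ therefore satisfies
$$
\Lambda:=\sum_{i\in A}\mathbb E[\phi_i^2\mid U]\ge c\Psi.
$$

*Step 3: some candidate has large $\mu$.* Given $U$, the pairs in this class are independent. Lemma A.2(ii) and Chernoff's inequality show that, with probability at least $1-2e^{-c\Lambda}$,
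$$
\sum_{i\in A}\phi_i(1\wedge M_i)\ge\Lambda/60,\qquad\sum_{i\in A}\phi_i^2\le3\Lambda.
$$
The vector $(\phi_i)_{i\in A}=r(\delta_i\wedge r^{-1})_{i\in A}$ is a nonnegative combination of at most two candidate weight vectors, namely those whose levels $\tau$ are adjacent to $1/r$. All entries are nonnegative, so each coefficient in this combination is at most $\sqrt{3\Lambda}$. Hence some candidate has $\mu\ge c\sqrt\Psi$.

*Step 4: the selected candidate.* Since $\sigma^2\le\kappa$, the preceding events hold together with probability at least $1-e^{-x}$ when $C_1$ is large. Let $g,\mu$ now refer to the selected candidate, and put $\lambda=g^{\mathrm T}u(v)$. By (3.1), (A.1) and Step 3,
$$
\lambda\ge(c\sigma\sqrt\Psi-N)/2\ge4N.
$$
Also $\mu\langle u(v),\mathbf e\rangle_\Sigma\ge\lambda-N$ and $\mu\sigma\le\|g\|_*+N\le2\lambda+N$. Thus $\mu>0$ and
$$
\langle u(v),\mathbf e\rangle_\Sigma\ge\sigma\frac{\lambda-N}{2\lambda+N}\ge\frac\sigma3.\qquad\square
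$$

### A.1. Proof of Theorem 4.1

*Proof.* There is $L=L(\kappa)\ge1$ such that $\|v-w\|_2$ and $\angle(v,w)$ are within a factor $L$ of each other for all Euclidean unit vectors $v,w$. Put $\epsilon=1/(40L^2)$. We choose $\eta\le\epsilon$ and $T$ in Step 2, in terms of $\kappa$ only, and then choose $C_0$.

*Step 1: a finite set of possible queries.* The values of $u(\cdot)$ lie in a fixed set $\mathcal U\subset\Theta$ of grid points in the unit ball. Let $\mathcal W_0$ consist of the normalizations of its nonzero elements. For $k\ge1$, consider the nonzero points of the stage-$(k-1)$ rounding grid that have support in $\mathcal F$ and lie within $\rho_{k-1}$ of $u^0$. Let $\mathcal W_k$ consist of their normalizations.

A ball of radius $R\sqrt d$, $R\ge1$, contains at most $(CR)^d$ points of $\mathbb Z^d$. With Lemma A.1(ii), this gives $\log|\mathcal U|\le CH$ and $\log|\mathcal W_k|\le CH$.

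Let $\mathcal V$ contain $0$ and, for every stage $k$, all vectors reached in step 2(a) from a point of $\mathcal W_k$ by using $t<T$ arbitrary elements of $\mathcal U$. This set is nonrandom, and $\log|\mathcal V|\le Cx$.

For a vector reached in $t$ steps, $\mathbf e$ is supported on a union $S$ of one member of $\mathcal F$ and $t+1$ members of $\mathcal S$. Since $\|\mathbf e\|_2\le1$, Lemma A.1(i) gives
$$
1=\mathbf e^{\mathrm T}\Sigma\mathbf e\le\|(\Sigma\mathbf e)_S\|_2\le\sqrt{t+9}\,\|\Sigma\mathbf e\|_*.
$$
The same holds for $v=0$ with $t=0$. Apply Lemma A.3 with $x+\log|\mathcal V|$ in place of $x$. If $C_0$ is large, then with probability at least $1-e^{-x}$,
$$
\langle u(v),\mathbf e\rangle_\Sigma\ge\frac1{3\sqrt{t+9}} \tag{A.2}
$$
for all $v\in\mathcal V$ with $\alpha\in[\gamma_*,\pi/2]$. We work on this event.

*Step 2: contraction.* Let $k_*$ be the least $k\ge0$ with $\epsilon\rho_k<\gamma_*$. Since $\Psi_n(\gamma)\le n^2\gamma$, we have $\gamma_*\ge n^{-2}$, and so $k_*\le\lceil2\log_2n\rceil$. We show that for $k\le k_*$ the algorithm reaches $w_k$, with
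$$
w_k\in\mathcal W_k,\qquad\|w_k-u^0\|_2\le\rho_k,\qquad\angle(w_k,u^0)\le\rho_k\wedge\pi/2. \tag{A.3}
$$
For $k=0$ this follows from (A.2) at $v=0$.

Suppose (A.3) holds for some $k<k_*$. Write $\rho=\rho_k$ and $\alpha_t=\angle(v_t,u^0)$. The derivative of $v\mapsto\cos\angle(v,u^0)$ in direction $u$ is $\sin\alpha\,\langle u,\mathbf e\rangle_\Sigma/\|v\|_\Sigma$. Its Hessian is bounded by $C$ on $\|v\|_2\ge1/2$. Whenever $\epsilon\rho\le\alpha_t\le\pi/2$, (A.2) therefore gives
$$
\cos\alpha_{t+1}-\cos\alpha_t\ge\frac{(2c_1\epsilon\eta-C\eta^2)\rho^2}{t+9},
$$
where $c_1=c_1(\kappa)>0$. Choose $\eta$ so small that the right side is at least $c_1\epsilon\eta\rho^2/(t+9)$, and that any step changes the angle by at most $\epsilon\rho$. Then choose $T$ with $c_1\epsilon\eta\sum_{t<T}(t+9)^{-1}>1/2$.

Since $1-\cos\alpha_0\le\rho^2/2$, some $\alpha_t$ with $t<T$ falls below $\epsilon\rho$. The angle decreases whenever it lies in $[\epsilon\rho,\pi/2]$, so from then on it stays at most $2\epsilon\rho$. Hence $\|v_T-u^0\|_2\le2L\epsilon\rho$.

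By Lemma A.1(iii), the rounded vector in step 2(b) is within
$$
2(1+\sqrt2)L\epsilon\rho+\eta\rho\le6L\epsilon\rho<\min(1,\rho)
$$
of $u^0$. It is nonzero, and its normalization belongs to $\mathcal W_{k+1}$ and is within $12L\epsilon\rho\le\rho/(2L)$ of $u^0$. Thus step 2(c) does not stop the algorithm, and (A.3) holds at $k+1$.

*Step 3: later stages.* By step 2(c), the accepted iterates after $w_{k_*}$ move by at most $\sum_{k\ge k_*}2\rho_k=4\rho_{k_*}$ in total. Therefore $\|\widehat u-u^0\|_2\le5\rho_{k_*}\le5\gamma_*/\epsilon$. $\square$

### A.2. Proof of Corollary 4.1

*Proof.* In each case we verify the hypothesis of Theorem 4.1 with $\gamma_*$ a large multiple of $\varepsilon$. If this multiple exceeds $\pi/2$, the claim is trivial.

By (4.1), $h^2(\theta,\theta')$ increases when the interval between its arguments is enlarged. It is at least $1-\exp\{-\min b''\cdot(\theta-\theta')^2/8\}$, the minimum being over that interval. Restricting (4.2) to $V\ge1$ and $V'\le-1$, and writing $r=B\sin\gamma$, gives
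$$
\Psi_n(\gamma)\ge cn\,\mathbb E\big[h^2(BU\cos\gamma-r,\,BU\cos\gamma+r)\min\{1,nq_\gamma(U)\}\big]. \tag{A.4}
$$

*Part 1.* The Gaussian hazard rate is bounded below on $[0,\infty)$, so $q_\gamma(u)\ge c\gamma\{1-\Phi(|u|)\}$. Hence $P\{nq_\gamma(U)<1\}\le C/(n\gamma)$. The weight thus lowers $\Psi_n$ by at most $C/\gamma$, which is at most $Cx$ for $\gamma\ge1/x$.

*Part 2.* Choose $R$ with $B^2\mathbb E[b''(BU);|U|\le R]\ge I/2$. The function $k(\gamma)=\mathbb E[h^2(BZ,BZ');|U|\le R]$ is continuous and positive on $(0,\pi/2]$. Fatou's lemma gives $\liminf_{\gamma\to0}k(\gamma)/\gamma^2\ge I/8$. Thus $k(\gamma)\ge\min\{I\gamma^2/9,c'\}$ for some $c'=c'(b,B)>0$. For $\gamma\ge(nI)^{-1/2}$ and $n\ge C'$, the weight equals $1$ on $|U|\le R$, so $\Psi_n(\gamma)\ge nk(\gamma)$.

*Part 3.* On $|U|\le\frac12\max(\sin\gamma,1/B)$, the interval in (A.4) contains a subinterval of $[-2,2]$ of length $\min(1,r)$. There we also have $q_\gamma(U)\ge c\gamma$. For $\gamma\ge1/n$, it follows that
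$$
\Psi_n(\gamma)\ge c\,\underline b\,n\min(\gamma,B\gamma^2). \tag{A.5}
$$

*Part 4.* For $\gamma\ge1/B$, (A.5) gives $\Psi_n\ge cn/B$, which suffices. For $\gamma_*\le\gamma\le1/B$, restrict (A.4) to $B-1\le U\le B$. There $BU\cos\gamma\ge BU-1/2$, so the Hellinger term is at least
$$
c\min(1,r^2e^{BU})\ge c\,e^{BU}\min(r^2,e^{-B^2}).
$$
Moreover $nq_\gamma(U)\ge cn\gamma e^{-B^2/2}\ge c$, by the bounds on $n$ and $\gamma$. Since $\mathbb E[e^{BU};B-1\le U\le B]\ge ce^{B^2/2}$,
$$
\Psi_n(\gamma)\ge cn\min(B^2\gamma^2e^{B^2/2},e^{-B^2/2}).
$$

*Part 5.* Restricting (A.4) to $|U|\le1$ gives $\Psi_n(\gamma)\ge cn\min(1,B^2\gamma^2)\min(1,n\gamma)$. $\square$

### A.3. Proof of Corollary 4.2

*Proof.* Given $\tilde X$ and $|\tilde y|>0$, the odds that $\tilde y>0$ are $\exp(|\tilde y|\tilde X^{\mathrm T}\beta^0)$. Hence $\beta^0$ minimizes $\mathcal Q=\mathbb E\mathcal Q_n$. This does not use Gaussianity.

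By part 2 of Corollary 4.1, $\alpha=\angle(\widehat u,u^0)\le C\sqrt{x/(nI)}$ with probability at least $1-e^{-x}$. Condition on such a $\widehat u$, and put $\bar u=\widehat u/\|\widehat u\|_\Sigma$. The derivative $S_n(t)$ of $t\mapsto\mathcal Q_n(t\bar u)$ is an average of terms
$$
-\frac{\tilde y}{1+\tilde y^2}\cdot\frac{z}{1+e^{t\tilde yz}},\qquad z=\tilde X^{\mathrm T}\bar u=\zeta\cos\alpha+\zeta'\sin\alpha.
$$
Here $\zeta=\tilde X^{\mathrm T}\beta^0/B$, and $\zeta'\sim N(0,2)$ is independent of $(\zeta,\tilde y)$.

As a function of $z$, this term is bounded by $|z|$, and its first two derivatives are bounded by $C$ and $C|t|$. Let $S(t)=\frac d{dt}\mathcal Q(t\beta^0/B)$. Since $\zeta'$ is centered, Taylor's formula gives
$$
|\mathbb ES_n(t)-S(t)|\le C(1+|t|)\alpha^2.
$$
We have $S(B)=0$, and $S'$ is continuous and positive. By sub-Gaussian concentration, $S_n$ is negative at $B-\Delta$ and positive at $B+\Delta$ with probability at least $1-2e^{-x_0}$, where $\Delta=C'(\alpha^2+\sqrt{x_0/n})$. Convexity then gives $\|\widehat\beta-\beta^0\|_\Sigma\le B\alpha+\Delta$. When $n/x$ is large enough, the term $C'\alpha^2$ is at most $B\alpha$. $\square$

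### A.4. Proof of Theorem 4.2

*Proof.* For $1\le k\le d$, the $k$-sparse unit vectors of $\mathbb R^d$ contain a $1/2$-separated set of log-cardinality at least $ck\log(ed/k)$. This is the sparse Varshamov–Gilbert bound for $k\le d/8$, and a volume bound otherwise.

Fix a node $j_0$ in a largest union of $K$ neighborhoods. Apply this fact to the $(K-1)$-sparse vectors on all other nodes, and to the $(s-1)$-sparse vectors on the rest of that union. The larger packing $\mathcal M$ has $\log|\mathcal M|\ge cH$. For $u\in\mathcal M$ and $0<\gamma\le1$, the vectors
$$
\beta_u=B(e_{j_0}\cos\gamma+u\sin\gamma)
$$
belong to $\Theta$, where $e_{j_0}$ is a coordinate vector. Their directions are $(\sin\gamma)/2$-separated.

Let $P_u$ be the law of the data. Suppose one law $Q$ satisfies $\mathrm{KL}(P_u\|Q)\le c_2H$ for all $u$, with $c_2$ a small absolute constant. Then Fano's inequality forces an error of at least $(\sin\gamma)/4$ with average probability at least $3/5$. It remains to bound the divergence and choose $\gamma$ accordingly. Write $U_i=X_{i,j_0}$ and $Z_i=X_i^{\mathrm T}\beta_u/B$.

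*Part 1.* Let $Q$ be the law under $Be_{j_0}$. Since $U_i$ and $Z_i$ are standard normal with correlation $\cos\gamma$, Gaussian integration by parts gives
$$
\mathrm{KL}(P_u\|Q)=nB(1-\cos\gamma)\,\mathbb E[Z_1b'(BZ_1)]=nI(1-\cos\gamma)\le nI\gamma^2.
$$

*Part 2.* Here $I\le B$, because $\int b''=1$. If $B\gamma\le1$, part 1 bounds the divergence by $nB\gamma^2$. If $B\gamma>1$, let $Q$ draw $y_i$ from its conditional law given $U_i$, which does not depend on $u$. The divergence is then at most $n$ times the conditional entropy of $y_1$ given $U_1$. We have
$$
P(y_1\ne\mathbf 1\{U_1>0\}\mid U_1)\le Ce^{-c|U_1|/\gamma},
$$
and a Bernoulli variable with mean $q$ has entropy at most $2\sqrt q$. The divergence is thus at most $Cn\gamma$. In both cases it is at most $Cn\min(\gamma,B\gamma^2)$, as required.

*Part 3.* We first treat a limiting experiment. Let $\Xi$ be a two-sided $1/2$-stable subordinator with $\Xi(0)=0$, independent of the predictors. Its increments are independent, and an increment over length $\Delta$ has the law of $\Delta^2/N^2$, with $N$ standard normal. Suppose we observe $y_i=\Xi(Z_i)$, and put $Z_0=U_0=y_0=0$.

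The responses are equivalent to the ordering of $Z_0,\dots,Z_n$ together with the log-increments
$$
Y_{ij}=2\log|Z_i-Z_j|+\xi_{ij}
$$
between neighbors. The $\xi_{ij}$ are independent copies of $\xi=-\log N^2$. Let $Q$ draw the ordering from its conditional law given $U$, and then draw each required $Y_{ij}$ independently from its law given $U_i-U_j$. This $Q$ does not depend on $u$.

The ordering is determined by the pairwise signs, and divergences are nonnegative. Summing over all pairs instead of neighbors therefore gives
$$
\mathrm{KL}(P_u\|Q)\le\sum_{i<j}\big\{\mathrm{Ent}(\mathrm{sign}(Z_i-Z_j)\mid U)+\mathrm{MI}(Z_i-Z_j;Y_{ij}\mid U)\big\}, \tag{A.6}
$$
where Ent is entropy and MI is mutual information.

Given $U$, the difference $Z_i-Z_j$ is a multiple of $1+tN$, where $t$ depends on $U$ and has the law of $\tan\gamma/|N|$. We claim that, for fixed $t$, both terms in braces are at most $C\min(1,t^2)$. For the entropy this follows from the bound $2\sqrt q$ used in part 2.

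For the information, put $R=2\log|1+tN|$. The Gaussian maximum-entropy bound gives $\mathrm{MI}(R;R+\xi)\le C+\mathrm{Var}(R)$, whatever the law of $R$. For $t\ge1$ the variance is bounded, which proves the claim. For $t<1$, condition on whether $E=\{|tN|\le1/2\}$ occurs.

- The conditioning costs at most $2P(E^c)^{1/2}$.
- On $E$, the divergence of $R+\xi$ from $\xi$, given $N$, equals that of $N(0,(1+tN)^{-2})$ from $N(0,1)$. It is at most $Ct^2N^2$.
- The event $E^c$ contributes at most $CP(E^c)+\mathbb E[R^2;E^c]\le CP(E^c)^{1/2}$, since $\sup_{t<1}\mathbb ER^4<\infty$.

As $P(E^c)^{1/2}\le Ct^2$, the claim follows. Since $\mathbb E\min(1,t^2)\le C\gamma$, (A.6) is at most $Cn^2\gamma$. Fano's inequality applies with $\gamma=c\min(1,H/n^2)$.

Finally we approximate this experiment by a mixture of GLMs. Fix an integer $L$ and $M>0$, and let $t_\ell=\ell/L$ for $|\ell|\le L^2$. Given $\Xi$, let $\nu_1$ have atoms at $M\Xi(t_\ell)$, weighted so that atoms $\ell-1$ and $\ell$ are equally likely at $\theta=Bt_\ell$. For $\theta\in(Bt_\ell,Bt_{\ell+1})$, the probability of atom $\ell$ tends to $1$ as $M\to\infty$.

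Put $\nu=\nu_1*N(0,1)$. Then $b''\ge1$, and the response is the $\nu_1$-response plus an independent $N(\theta,1)$ variable. Fix predictors for which $Z_0,\dots,Z_n$ are distinct, and take $L$ large. With probability tending to one as $M\to\infty$, the vector $y/M$ equals $(\Xi(\lfloor LZ_i\rfloor/L))_{i\le n}$ plus a vanishing perturbation independent of $\Xi$.

The unperturbed vector has a density, so continuity of translation in $L^1$ gives convergence in total variation. As $L\to\infty$, Scheffé's lemma gives convergence to $(\Xi(Z_i))_{i\le n}$. By dominated convergence over the predictors, we can choose $L$ and then $M$ so that the total variation error is below $1/10$ for every $u\in\mathcal M$. The average error probability over $u$ and $\Xi$ is then at least $1/2$, so some coefficient vector and family attain it. $\square$

### A.5. Proof of Theorem 4.3

*Proof.* As shown in Section A.3, $\beta^0$ minimizes $\mathcal Q$. Let $\|\Delta\|_2\le1$. By Cauchy–Schwarz and the sub-Gaussian tails, there is $R$, not depending on $\Delta$, such that
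$$
\mathbb E\big[(\tilde X_1^{\mathrm T}\Delta)^2;\ \max(|X_1^{\mathrm T}\beta^0|,|X_2^{\mathrm T}\beta^0|,|\tilde X_1^{\mathrm T}\Delta|)\le R\big]\ge\eta_l\|\Delta\|_2^2.
$$
The measure $\nu$ charges two disjoint compact intervals. On the displayed event, $|\tilde y_1|$ therefore lies in a fixed compact subset of $(0,\infty)$ with conditional probability bounded below. Taylor's formula gives
$$
\mathcal Q(\beta^0+\Delta)-\mathcal Q(\beta^0)\ge c'\|\Delta\|_2^2. \tag{A.7}
$$

We use Talagrand's comparison inequality [27, Section 8.6]. If $Y_0=0$ and $\|Y_u-Y_v\|_{\psi_2}\le\ell\|u-v\|_2$, then on a set of Gaussian width $w$ and radius $r$,
$$
\sup_u|Y_u|\le C\ell(w+r\sqrt x)
$$
with probability at least $1-2e^{-x}$. Each summand of $\mathcal Q_n$ is $1$-Lipschitz in $\tilde X_i^{\mathrm T}\beta$. The inequality therefore applies to
$$
Y_\Delta=(\mathcal Q_n-\mathcal Q)(\beta^0+\Delta)-(\mathcal Q_n-\mathcal Q)(\beta^0)
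$$
with $\ell=C\sigma_x/\sqrt n$.

The body $\mathcal B$ lies in the unit ball. By Lemma A.1(i), its support function is at most $2\|\cdot\|_*$, so its Gaussian width is at most $C\sqrt H$. Take $r=C'\sqrt{x/n}$, which is at most $1$ when $n/x$ is large enough. With (A.7), we get, with probability at least $1-2e^{-x}$,
$$
\mathcal Q_n(\beta^0+\Delta)>\mathcal Q_n(\beta^0)\quad\text{whenever }\Delta\in20r\mathcal B,\ \|\Delta\|_2=r. \tag{A.8}
$$

Put $r_k=2^{-k}\rho$. Clearly $\beta^0\in\mathcal D_0$. Suppose $\beta^0\in\mathcal D_k$ and $r_k\ge10r$. Then $\beta^{(k)}-\beta^0\in2r_k\mathcal B$. Convexity and (A.8) force $\|\beta^{(k)}-\beta^0\|_2<r_k/10$.

The indicator of the support of $\Pi(\beta^{(k)})-\beta^0$ is at most $3a$ for some $a\in\mathcal P$. By Lemma A.1(iii), this vector lies in
$$
\sqrt3(1+\sqrt2)(r_k/10)\,\mathcal B\subset r_{k+1}\mathcal B.
$$
Thus $\beta^0\in\mathcal D_{k+1}$. The induction continues until $r_k<10r$ or $r_k\le1/n$. Since the sets $\mathcal D_k$ are nested, $\|\check\beta-\beta^0\|_2\le\max(20r,2/n)$. $\square$
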